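# To Fake a Robot, Pay for Its Survey: The Critical Sensing Budget of Insiders in Synchronous Robot Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot can check a teammate's measurement against the world, but no measurement checks a vote, a plan, or a claim about who said what. We show that sensing protects these messages too, and we determine by how much. The setting is a synchronous team of $K$ robots without keys, whose honest members form a connected subgraph. Each honest robot takes at most $B$ readings, with Gaussian noise, of a field of independent uniform or Gaussian values. The insiders are computationally unbounded but share only $A$ readings.

We prove that every finite task whose inputs are independent of the field has a critical budget $a^\star$, an integer or infinity. If $A/B$ is fixed below $a^\star$, the task is solvable with arbitrarily small error once $B$ and the region are large enough. If $A\ge a^\star B$, it is not. For binary agreement with at most $f$ insiders on an $(f+1)$-connected graph, $a^\star=K-f+z_f$, where $z_f$ is an explicit cut parameter. Hence, when each insider has an honest robot's budget, $2f+1$ robots and connectivity $f+1$ are necessary and sufficient, in place of the classical $3f+1$ and $2f+1$. Finally, on a Gaussian field, a sufficiently large and accurate survey can be reused for many agreements with an arbitrarily small fraction of extra readings.

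## I. Introduction

Robot teams increasingly negotiate their plans and their trust in one another, and a compromised member takes part in that negotiation. Unlike software agents, robots also measure a common physical world. How far does this limit an insider, and how does the limit depend on the measurement budgets and the communication graph?

Anand and Pappas [1] study this question for a survey in which a report can be re-measured at a cost. They bound the map error caused by one stealthy insider; related bounds for general monitors appear in [2]. They distinguish such *grounded* tasks from *ungrounded* ones, such as consensus, where a lie cannot be falsified. A survey team needs both kinds. Expelling a suspect, choosing the next region, and attributing a relayed record to its author are all ungrounded.

For ungrounded tasks the known limits are severe. Agreement against $f$ insiders requires $3f+1$ robots and connectivity $2f+1$ [3]–[5]. Under local broadcast it requires minimum degree $2f$ and connectivity $\lfloor 3f/2\rfloor+1$ [6], and iterative filtering rules require robust graphs [7]. With signatures and pre-distributed keys, $2f+1$ robots and connectivity $f+1$ suffice [8], [9].

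Three lines of work relax the limits without such keys. Physical trust [10] assumes side observations that statistically distinguish malicious senders from honest ones. Correlated observations can yield broadcast [11], [12]; the characterization in [12] concerns three parties whose observations come from a fixed source. Closest to this paper are protocols based on computational puzzles [13]–[15], and the observation of Garay et al. [16] that a resource-limited adversary cannot afford the simulation in the classical impossibility proof. Those protocols bound the adversary's *rate* of work and let every party reach every other. Here the graph is arbitrary and only the *total* budget is bounded, so insiders can save it for the last moment, as in the end game of [1]. Budgeted access to ground truth also appears in [17], where the task is to learn the data itself.

We show that the insiders' power is measured by one number: how many fictitious robots their readings can pay for. To our knowledge, no exact characterization of this kind was known for sensing or for puzzles. The contributions are as follows.

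1. *Critical budget.* For a synchronous team whose honest members are connected, Theorem 1 gives the limiting ratio $A/B$ at which any finite ungrounded task becomes unsolvable. Below that ratio, polynomially many pixels, readings and rounds suffice.
2. *Graph formula.* Theorem 2 evaluates this ratio for agreement on every $(f+1)$-connected graph, for point-to-point links and for local broadcast. The classical conditions are exactly the cases in which it is infinite. Corollary 3 evaluates it for authorship.
3. *Reuse of the survey.* On a Gaussian field, Theorem 3 lets robots sign with the readings of a large, accurate survey that they have already made, even after publishing almost all of it.

*Notation.* $\mathcal N(\mu,s^2)$ is the Gaussian law. For a graph $G=(\mathcal V,\mathcal E)$, $\kappa$ is the vertex connectivity and $d_{\min}$ the minimum degree. For $X\subseteq\mathcal V$, $\partial X$ is the set of vertices outside $X$ with a neighbor in $X$. An $(f+1)$-connected graph has at least $f+2$ vertices.

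## II. System Model

We keep the sensor and the measurement budget of [1], and let the designer choose the protocol.

### A. World and Measurements

The region has $N$ pixels. A *reading* of pixel $p$ returns $v(p)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$. The values $v(p)$ are independent and follow one of two models.

- *Uniform field*, as in [1]: $v(p)$ is uniform on $[0,V]$. Put $\nu:=\sigma/V$.
- *Gaussian field*: $v(p)\sim\mathcal N(\mu(p),s^2)$, where the means are arbitrary and the honest robots need not know them. Put $\nu:=\sigma/s$.

### B. Team and Communication

The $K$ robots are the vertices of a known undirected graph $G$. Rounds are synchronous. In each round a robot sends messages to its neighbors, receives theirs, and may then take readings. It has private coins and knows which neighbor sent each message. Whatever it receives, it takes at most $B$ readings in total.

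With *point-to-point links*, a robot may send different messages to different neighbors. Under *local broadcast*, as in [1], all its neighbors receive the same message. Nothing authenticates a relayed message.

### C. Tasks

The set $H$ of honest robots is an unknown member of a known family $\mathcal H$.

**Assumption 1.** Every $H\in\mathcal H$ is nonempty and induces a connected subgraph of $G$. ◁

**Definition 1 (Task).** Each robot has an input in $\{0,1\}^\ell$, fixed independently of the field, and produces an output in a finite set. A *task* specifies, for every $H\in\mathcal H$ and every input vector on $H$, a nonempty set of allowed output vectors on $H$. ◁

In *agreement*, the inputs are bits, and all honest robots must output the same bit, which must be the input of one of them.

## III. Threat Model

### A. Attack Channel

The robots outside $H$ are *insiders*. They are chosen before the start, collude, and send arbitrary messages within the link model. We impose no stealth constraint. The *failure probability* of a protocol is its worst-case probability of a disallowed output, over $H$, the inputs, and the insiders' strategy.

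### B. Adversary Knowledge

The insiders have unlimited computation. They know the protocol, the inputs, and the law of the field. They overhear every message, including those of the current round.

**Assumption 2.** The insiders take at most $A$ readings in total, at pixels and times chosen adaptively. They learn about the field, and about honest readings and coins, only through these readings and the messages. ◁

Both assumptions are in force throughout, except that the necessity part of Corollary 2 also covers disconnected honest sets.

### C. Phantom Robots

One attack is to run the honest program on behalf of robots that do not exist. The following definitions describe all such attacks, in the spirit of the covering argument of [5].

**Definition 2 (Scenario and cast).** A *scenario* is a finite set $W$ of *copies*. Each copy $w$ has a name $\lambda(w)\in\mathcal V$ and an input. For each neighbor $i$ of $\lambda(w)$, it has a *source* $\pi(w,i)$, which is a copy named $i$ or the silent symbol $\bot$.

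A set $C\subseteq W$ is a *cast* if:

1. its copies have distinct names and $\lambda(C)\in\mathcal H$;
2. $\pi(w,\lambda(w'))=w'$ whenever $w,w'\in C$ have adjacent names;
3. under local broadcast only, $\pi(w,i)=\pi(w',i)$ whenever the names of $w,w'\in C$ are both adjacent to $i$.

The copies in $W\setminus C$ are its *phantoms*. An *$a$-cast* is a cast with at most $a$ phantoms. ◁

A cast is a set of copies that could be the real honest robots, with the insiders playing all the others.

**Definition 3 (Critical budget).** A scenario is an *$a$-obstruction* if no assignment of outputs to its copies is allowed on all of its $a$-casts. The *critical budget* $a^\star$ of a task is the least integer $a\ge0$ for which an $a$-obstruction exists, and is $\infty$ if there is none. ◁

A $0$-cast is the whole scenario, so $a^\star\ge1$. The definition involves neither the field nor the sensor.

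## IV. Problem Statement

An insider can run a phantom faithfully for $B$ readings, but it has many ways to try to pay less. It can copy honest measurements, as the second mover does in [1]. It can share readings between phantoms, fork a phantom after its readings are taken, or wait until the honest budgets are spent. This raises three problems.

**Problem 1 (Budget to solvability).** For a given task, find the ratios $A/B$ at which the failure probability can be made arbitrarily small. ◁

**Problem 2 (Graph to budget).** Express the answer for agreement in terms of $G$. ◁

**Problem 3 (Cost to the mission).** Obtain agreement without diverting a substantial part of the survey. ◁

## V. Main Results

We first build a message that is expensive to produce and cheap to check, and then a way to agree on whether one was produced. The three problems follow in order. Proofs are in the appendices.

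### A. The Price of a Single Witness

A *slot* consists of $n$ disjoint groups of $M$ pixels, a vector $u_b$ with entries $\pm M^{-1/2}$ on each group $b$, and an integer *depth* $\rho\ge1$. Its *price* is $c:=nM\rho$. Write $\theta_b:=\langle u_b,v\rangle$ and $\omega^2:=\sigma^2/\rho$.

To *sign* the slot, a robot reads each of its pixels $\rho$ times, forms the vector $\bar m$ of averages, and releases the *witness* $y_b:=\langle u_b,\bar m\rangle$, $b=1,\dots,n$.

To *re-check* a received vector $y\in\mathbb R^n$, a robot draws $t$ groups uniformly with replacement. For each draw $b$ it takes $M\rho$ fresh readings and forms its own estimate $\hat\theta_b$ in the same way. The *score* is the average of $\exp(-(y_b-\hat\theta_b)^2/(2\omega^2))$ over the draws. A re-check costs $tc/n$ readings. Define

$$Q(y):=\frac1n\sum_{b=1}^n\frac1{\sqrt2}\exp\Big(-\frac{(y_b-\theta_b)^2}{4\omega^2}\Big),\qquad g(x):=\Big(2+\frac1x\Big)^{-1/2}.$$

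Our protocols obey two rules.

- Any two slots either use disjoint pixels, or have the same groups and depth and orthogonal vectors on every group. In the second case a robot signs both from the same readings.
- The readings used for signing affect an honest robot's actions only through the witnesses it releases.

**Lemma 1 (Price of a witness).** Consider a protocol obeying these rules on a Gaussian field. Let $\epsilon\in(0,1/2]$ and $\gamma>0$, and take a slot of depth $\rho\ge4\sigma^2/(\epsilon s^2)$.

(a) An honest witness has $Q(y)<g(1)-\gamma$ with probability at most $e^{-2n\gamma^2}$.

(b) A score differs from $Q(y)$ by more than $\gamma$ with probability at most $2e^{-2t\gamma^2}$.

(c) Let $y$ be a vector received at a given point of the protocol. With probability at most $e^{-2n\gamma^2}$, all of the following hold: no honest robot has yet signed the slot; insiders and re-checks together have taken at most $(1-3\epsilon/4)c$ readings of its pixels; and $Q(y)\ge g(1)-\epsilon/22+\gamma$.

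Part (c) holds even when every other slot on the same pixels has been signed in public.

### B. From a Witness to a Common Verdict

An insider may show a witness to only some robots, or show it late, or make it borderline. A *poll* (Algorithm 1) removes these options. It uses $R$ auxiliary slots, called *rungs*, on pixels used for nothing else. A witness presented in round $r$ must come with witnesses for $r-1$ rungs. An honest robot adds at most one rung, while an insider who delays must pay for all of them. The poll therefore outlasts the insiders' budget.

The growing chain adapts the protocol of Dolev and Strong [8]. Relaxing the acceptance threshold at each transfer is a device from unconditional signatures [18].

> **Algorithm 1: Poll on a slot, honest robot $j$**
>
> 1. If $j$ is a *sponsor*, it signs the slot to obtain $y_0$, becomes *convinced*, and sends $(y_0)$ to its neighbors in round 1.
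> 2. In round $r=1,\dots,R$, an unconvinced $j$ takes at most one chain $(y_0,\dots,y_{r-1})$ from each neighbor. It re-checks $y_0$ against the slot and each other $y_k$ against rung $k$.
> 3. If all scores of some chain are at least $\tau_r:=g(1)-2r\gamma$, it becomes convinced. If $r<R$, it signs rung $r$ to obtain $y_r$, and sends $(y_0,\dots,y_r)$ in round $r+1$.
> 4. After round $R$, it answers *yes* exactly when it is convinced.

For integers $\alpha,P\ge1$ and $\epsilon,\delta\in(0,1/2]$, set

$$L:=\Big\lceil\frac{2P}\epsilon\Big\rceil,\qquad R:=4\alpha L+K,\qquad \gamma:=\frac{\epsilon}{44(R+1)},$$

$$t:=\Big\lceil\frac{\ln(4PK^2R^2/\delta)}{2\gamma^2}\Big\rceil,\qquad n_0:=\Big\lceil\frac{4LK^2R^2t}{\epsilon}\Big\rceil,\qquad \rho_0:=\Big\lceil\frac{4\sigma^2}{\epsilon s^2}\Big\rceil.$$

Each rung has $n_0$ one-pixel groups and depth $\lfloor B/(Ln_0)\rfloor$.

**Lemma 2 (Common verdict).** Let the field be Gaussian, $A\le\alpha B$, and $B\ge Ln_0\rho_0$. Poll $P$ fixed, distinct slots in sequence, each with at least $n_0$ groups, depth at least $\rho_0$, and price at most $B$. Sponsorship may depend on earlier events, subject to the two rules above. Until its poll ends, honest robots sign a polled slot only as its sponsors. Then, with probability at least $1-\delta$, in every poll:

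1. all honest robots give the same answer;
2. the answer is yes if some honest robot is a sponsor;
3. if the answer is yes with no honest sponsor, the insiders have taken more than $(1-\epsilon)c$ readings of the slot's pixels, where $c$ is its price.

In every execution, rungs and re-checks cost each honest robot at most $\epsilon B$ readings in total.

### C. The Critical Budget (Problem 1)

**Theorem 1 (Exact threshold).** Fix a task with critical budget $a^\star$, either field model, and either link model.

(i) Let $\alpha$ be an integer with $1\le\alpha\le a^\star$, and let $\epsilon,\delta\in(0,1/2]$. If $N$ and $B$ exceed a fixed polynomial in $K,\alpha,\ell,1/\epsilon,1/\delta,\nu$, then some protocol has failure probability at most $\delta$ whenever
$$A\le(1-\epsilon)\,\alpha B.$$
Its number of rounds is bounded by the same polynomial.

(ii) If $A\ge a^\star B$, then for all $N$ and $B$, every protocol has failure probability at least $2^{-(K+a^\star)}$.

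Thus none of the savings listed in Section IV helps against the best protocol. In the limit of large budgets, the set of solvable tasks changes only when $A/B$ crosses an integer.

For part (i), the honest robots agree on a scenario in which they form a cast with fewer than $\alpha$ phantoms. Charging for each copy is not enough to do this. Without keys, an insider can attach a second list of sources to an honest robot's description, which makes references to that robot ambiguous. The protocol therefore refines all descriptions repeatedly with cheap polls, and charges the full price only at the end. Few descriptions survive the payment, so at some stage none of the survivors forks. The counting step resembles the stabilization of views in anonymous networks [19].

### D. The Role of the Graph (Problem 2)

In this subsection $f\ge1$, and $\mathcal H$ consists of all sets of at least $K-f$ robots.

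**Definition 4 (Split).** A *split* is a partition $\mathcal V=X\sqcup Y\sqcup Z\sqcup F$, with $X$ and $Y$ nonempty, such that

$$|F|\le f,\qquad|\partial X\setminus F|\le f,\qquad|\partial Y\setminus F|\le f.\tag{1}$$

Under local broadcast we also require

$$|\partial X\setminus F|+|\partial Y\setminus F|+|\partial X\cap\partial Y\cap F|\le2f.\tag{2}$$

Let $z_f$ be the least $|Z|$ over all splits, and $\infty$ if there is none. ◁

In the corresponding attack, the insiders $F$ lead $X$ to decide 0 and $Y$ to decide 1. The robots in $Z$ belong to neither false story, and each costs one extra phantom.

**Theorem 2 (Agreement).** If $G$ is $(f+1)$-connected, then in either link model the critical budget of agreement is

$$a^\star=K-f+z_f.$$

If $A\ge a^\star B$, every protocol has failure probability at least $1/3$.

**Corollary 1 (Values of $z_f$).** For an $(f+1)$-connected graph, the following hold.

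| Conclusion | Point-to-point links | Local broadcast |
|---|---|---|
| $z_f=0$ | if $K\le3f$ or $d_{\min}\le2f$ | if $d_{\min}\le2f-1$ |
| $z_f\le\kappa-f$ | if $\kappa\le2f$ | if $\kappa\le3f/2$ |
| $z_f=\infty$ | otherwise | otherwise |

The second bound is attained by two cliques, each with more than $3f$ vertices, that share $\kappa$ vertices.

So whenever classical agreement is impossible on such a graph, its critical budget lies between $K-f$ and $K$. On a ring with point-to-point links, one insider defeats every classical protocol. Against the protocol of Theorem 1 it needs nearly as many readings as all the honest robots together.

**Corollary 2 (Equal budgets).** Let $A=fB$ and $K\ge f+2$. In either field model and either link model, the failure probability of agreement can be made arbitrarily small, for large $N$ and $B$, if and only if
$$K\ge2f+1\quad\text{and}\quad\kappa\ge f+1.$$

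These are the conditions known for teams with digital signatures [9].

In [1], every map entry names its author. The *relay task* for an author $o$ asks that such a name be reliable: if $o$ is honest, every honest robot must output its input. There is no requirement when $o$ is an insider.

**Corollary 3 (Authorship).** Let $G$ be $(f+1)$-connected and $\ell\ge1$. In either link model, the relay task has
$$a^\star=K-f-\max\{|X|:\ X\ne\emptyset,\ o\notin X\cup\partial X,\ |\partial X|\le2f\},$$
with $a^\star=\infty$ if there is no such $X$. When $A=fB$, its failure probability can be made arbitrarily small, for large $N$ and $B$, if and only if $o$ has at least $2f$ neighbors or is adjacent to every other robot.

### E. Signing with the Survey (Problem 3)

The protocol of Theorem 1 spends nearly all its readings on one decision. On a Gaussian field, the readings of the mission itself can serve for many decisions. In the next theorem, $B$ counts the survey readings and the protocol adds a small fraction to them.

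**Theorem 3 (Reuse).** Let the field be Gaussian and $\epsilon,\delta\in(0,1/2]$. Give the robots disjoint sectors of $S$ pixels. Each honest robot reads every pixel of its sector $\rho\ge8\sigma^2/(\epsilon s^2)$ times, so that $B=S\rho$. Suppose that every $H\in\mathcal H$ has at least $h\ge1$ robots and that
$$A\le(1-\epsilon)\,hB.$$
Suppose also that $S$ and the number of pixels outside the sectors exceed a fixed polynomial in $K,T,1/\epsilon,\ln(1/\delta)$.

Then the team can run $T$ agreements in sequence, all correct with probability at least $1-\delta$, using at most $\epsilon B$ further readings per robot. The inputs of each agreement may depend on earlier messages. Before the first agreement, each robot may publish all but an $\epsilon$ fraction of the coordinates of its sector map in a fixed orthonormal basis. It may publish the rest after the last one.

The tolerated budget does not decrease with $T$. When $h=K-f$ and $z_f=0$ it is asymptotically optimal: by Theorem 2, no protocol with these readings tolerates $A\ge(1+\epsilon)hB$, even for one decision.

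**Remark 1 (The role of noise).** The construction withholds $T$ Hadamard coefficients in each group of $M$ pixels. With a noiseless sensor, $T$ suitable readings per group would reveal all of them. With a noisy sensor, forging a single witness costs nearly a full survey of the sector. ◁

## VI. Discussion

The results rest on Assumption 2: insiders with an accurate earlier map of the pixels must have those readings counted in $A$. Travel and communication are not charged. The polynomials have high degree, so the protocols establish thresholds and are not proposed for deployment. For a general task, the final choice of outputs may take exponential computation. The results protect decisions and authorship; they do not certify each value that an insider reports from its own sector.

## VII. Conclusion

For a synchronous team with connected honest members and large sensing budgets, access to a noisy random field determines which finite ungrounded tasks are solvable. The threshold is the cost of the cheapest contradictory scenario, at $B$ readings per phantom. For agreement on an $(f+1)$-connected graph, that cost is $(K-f+z_f)B$. Whether the same thresholds can be approached with small budgets, or on a changing field, remains open.

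## References

[1] S. C. Anand and G. J. Pappas, "Lie rarely, lie big: Stealthy insider attacks on LLM robot teams," arXiv:2610.04744, 2026.

[2] H. Manoharan and F. Pasqualetti, "How much can stealthy insiders degrade a team of LLM agents?" arXiv:2612.20397, 2026.

[3] M. Pease, R. Shostak, and L. Lamport, "Reaching agreement in the presence of faults," *J. ACM*, 1980.

[4] D. Dolev, "The Byzantine generals strike again," *J. Algorithms*, 1982.

[5] M. J. Fischer, N. A. Lynch, and M. Merritt, "Easy impossibility proofs for distributed consensus problems," *Distributed Computing*, 1986.

[6] M. S. Khan, S. S. Naqvi, and N. H. Vaidya, "Exact Byzantine consensus on undirected graphs under local broadcast model," arXiv:1903.11677, 2019.

[7] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Sel. Areas Commun.*, 2013.

[8] D. Dolev and H. R. Strong, "Authenticated algorithms for Byzantine agreement," *SIAM J. Comput.*, 1983.

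[9] N. H. Vaidya and L. Tseng, "Byzantine consensus in directed graphs with message authentication," arXiv:2605.11309, 2026.

[10] M. Yemini, A. Nedić, A. J. Goldsmith, and S. Gil, "Characterizing trust and resilience in distributed consensus for cyberphysical systems," *IEEE Trans. Robotics*, 2022.

[11] M. Fitzi, S. Wolf, and J. Wullschleger, "Pseudo-signatures, broadcast, and multi-party computation from correlated randomness," *CRYPTO*, 2004.

[12] V. Narayanan, V. M. Prabhakaran, N. Sangwan, and S. Watanabe, "Complete characterization of broadcast and pseudo-signatures from correlations," *EUROCRYPT*, 2023.

[13] J. Aspnes, C. Jackson, and A. Krishnamurthy, "Exposing computationally-challenged Byzantine impostors," Yale University technical report, 2005.

[14] J. Katz, A. Miller, and E. Shi, "Pseudonymous broadcast and secure computation from cryptographic puzzles," IACR ePrint 2014/857.

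[15] M. Andrychowicz and S. Dziembowski, "PoW-based distributed cryptography with no trusted setup," *CRYPTO*, 2015.

[16] J. Garay, A. Kiayias, R. Ostrovsky, G. Panagiotakos, and V. Zikas, "Resource-restricted cryptography: Revisiting MPC bounds in the proof-of-work era," *EUROCRYPT*, 2020.

[17] J. Augustine, S. Chatterjee, V. King, M. Kumar, S. Meir, and D. Peleg, "Distributed download from an external data source in faulty majority settings," arXiv:2412.19649, 2024.

[18] B. Pfitzmann and M. Waidner, "Information-theoretic pseudosignatures and Byzantine agreement for $t\ge n/3$," IBM research report, 1996.

[19] N. Norris, "Universal covers of graphs: Isomorphism to depth $n-1$ implies isomorphism to all depths," *Discrete Appl. Math.*, 1995.

## Appendix A: Preliminaries

We use Hoeffding's inequality: an average of $n$ independent variables in $[0,1]$ exceeds its mean by at least $\gamma$ with probability at most $e^{-2n\gamma^2}$. The same bound holds for the lower tail.

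**Lemma 3 (Gaussian facts).** Let $\xi\sim\mathcal N(0,\varsigma^2)$.

1. For $w>0$ and $d\in\mathbb R$, $\ \mathbb E\,e^{-(d+\xi)^2/(2w)}=(1+\varsigma^2/w)^{-1/2}e^{-d^2/(2(w+\varsigma^2))}$.
2. The function $g$ is increasing and concave on $(0,\infty)$, and $g(1-\epsilon/2)\le g(1)-\epsilon/22$ for $0<\epsilon\le1$.
3. If $\Lambda$ is positive definite and $\|u\|=1$, then $u^\top\Lambda^{-1}u\ge1/(u^\top\Lambda u)$.
4. If $U$ is uniform on $[0,V]$ and independent of $\xi$, the laws of $U$ and $U+\xi$ are within total variation distance $\varsigma/V$.

*Proof.* Item 1 follows by completing the square. For item 2, $g$ is the square root of the increasing concave function $x/(2x+1)$, and $g'(1)=\sqrt3/18>1/11$. Item 3 is the Cauchy–Schwarz inequality. For item 4, a shift by $x$ moves the law of $U$ by at most $|x|/V$, and $\mathbb E|\xi|\le\varsigma$. ∎

**Lemma 4 (Overlapping casts).** Let $C,C'$ be casts and $X:=\lambda(C\cap C')$. Then no vertex of $\partial X$ lies in $\lambda(C)\cap\lambda(C')$.

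*Proof.* Let $i\in\lambda(C)\cap\lambda(C')$ be adjacent to the name of some $w\in C\cap C'$. Then $\pi(w,i)$ is the copy named $i$ in both casts, so $i\in X$. ∎

## Appendix B: Proofs

### Proof of Lemma 1

The noises in orthogonal projections of $\bar m$ are independent Gaussians. An unreleased projection affects nobody's actions. We may therefore generate each honest witness when it is released, as $\theta_b$ plus fresh independent $\mathcal N(0,\omega^2)$ noise.

*(a)* The terms of $Q(y)$ are independent and lie in $[0,1]$. By Lemma 3(1), each has mean $3^{-1/2}=g(1)$. Apply Hoeffding's inequality.

*(b)* Given $v$ and $y$, the $t$ terms of the score are independent and lie in $[0,1]$. By Lemma 3(1), each has mean $Q(y)$. Apply Hoeffding's inequality.

*(c)* Condition on the *history* up to the receipt of $y$. It consists of all coins used, messages, insider readings, re-check readings and released witnesses, but not the readings behind those witnesses. It determines $y$ and whether the first two conditions hold. Suppose they do.

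Each observation in the history is a linear functional of $v$ plus fresh Gaussian noise, and the functional is chosen from the earlier history. The rules that make these choices contribute to the likelihood a factor that does not depend on $v$. Each functional is supported in one group of our slot, or outside all its groups. The posterior law of $v$ is therefore Gaussian and independent across these groups.

Let $k_p$ count the insider and re-check readings of $p$. The posterior precision matrix of group $b$ is

$$\Lambda_b=\frac{I}{s^2}+\frac{\operatorname{diag}(k_p)_{p\in b}}{\sigma^2}+\frac1{\omega^2}\sum u'_b\,u_b'^{\top},$$

where the sum runs over the released witnesses of other slots on these groups. Each $u'_b$ is orthogonal to $u_b$, and every entry of $u_b$ has square $1/M$. Hence

$$u_b^\top\Lambda_bu_b=\frac{x_b}{\omega^2},\qquad x_b:=\frac{\sigma^2}{\rho s^2}+\frac1{M\rho}\sum_{p\in b}k_p.$$

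By Lemma 3(3), $\theta_b$ has posterior variance at least $\omega^2/x_b$. By Lemma 3(1), the $b$-th term of $Q(y)$ then has conditional mean at most $g(x_b)$, whatever $y_b$ is.

The average of the $x_b$ is at most $\epsilon/4+(1-3\epsilon/4)=1-\epsilon/2$. By Lemma 3(2) and Jensen's inequality, the conditional mean of $Q(y)$ is at most $g(1)-\epsilon/22$. Its terms are conditionally independent, so Hoeffding's inequality completes the proof. ∎

### Proof of Lemma 2

*Costs.* Each rung has depth at least $\rho_0$ and price between $B/(2L)$ and $B/L$. In one poll, a robot signs at most one rung and makes at most $KR^2$ re-checks, each costing at most $tB/n_0$. This totals at most $2B/L$ readings per poll, and at most $\epsilon B$ over $P$ polls.

Over all polls and robots, the pixels of a slot of price $c$ undergo at most $PK^2R$ re-checks. Each costs at most $tc/n_0$, because slots on the same pixels have the same groups and depth. Since $L\ge P$, these re-checks use at most $\epsilon c/4$ readings.

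*The good event.* Each poll involves at most $K$ honest witnesses and at most $K^2R^2$ re-checked vectors. Every slot has at least $n_0\ge t$ groups. By a union bound, none of the events in Lemma 1 occurs, except with probability $4PK^2R^2e^{-2t\gamma^2}\le\delta$. Assume that none occurs.

*Propagation.* Suppose an honest robot becomes convinced in round $r<R$, where $r=0$ for a sponsor and $\tau_0:=g(1)$. Every vector in the chain it sends has $Q\ge\tau_r-\gamma$. For the forwarded vectors this follows from (b), and for its own witness from (a). In round $r+1$ all scores of this chain are at least $\tau_r-2\gamma=\tau_{r+1}$. So all its honest neighbors are convinced by the end of that round.

By Assumption 1, if some honest robot is convinced by round $R-K+1$, then all are convinced by round $R$. This proves claim 2.

*No honest sponsor.* If no honest robot is ever convinced, all answer no. Otherwise, let $r$ be the first round in which one is convinced. When the convincing chain arrived, no honest robot had signed the polled slot or any of its rungs. Every vector in the chain satisfies

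$$Q\ge\tau_r-\gamma\ge g(1)-(2R+1)\gamma=g(1)-\epsilon/22+\gamma.$$

By (c), each corresponding slot of price $c$ has received more than $(1-3\epsilon/4)c$ insider and re-check readings. More than $(1-\epsilon)c$ of them are therefore insider readings. This proves claim 3.

The $r-1$ rungs in the chain use disjoint pixels, and each has cost the insiders at least $B/(4L)$ readings. Hence $r-1\le4\alpha L$, that is, $r\le R-K+1$. By propagation all honest robots answer yes, which proves claim 1. ∎

### Proof of Theorem 1(i)

First let the field be Gaussian. Put

$$\eta:=\epsilon/4,\quad J:=1+\ell+\alpha K,\quad D:=K+\lceil4\alpha J/\eta\rceil,\quad P:=JD(D+1)+D.$$

Apply Lemma 2 with $\eta$ and $\delta/2$ in place of $\epsilon$ and $\delta$. All slots have $n_0$ one-pixel groups and use disjoint pixels. There are $JD(D+1)$ *cheap* slots of depth $\lfloor\eta B/(Jn_0)\rfloor$ and $D$ *expensive* slots of depth $\lfloor(1-2\eta)B/n_0\rfloor$.

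If $B\ge\max\{L,J/\eta\}\,n_0\rho_0$, the hypotheses of Lemma 2 hold. Cheap prices then lie in $[\eta B/(2J),\,\eta B/J]$, and expensive prices in $[(1-3\eta)B,\,(1-2\eta)B]$.

A robot will sponsor at most $J$ cheap slots and one expensive slot. Including rungs and re-checks, it takes at most $\eta B+(1-2\eta)B+\eta B=B$ readings.

We argue on the event of Lemma 2. Outside that event, a robot that cannot follow an instruction below stops sponsoring and gives an arbitrary output.

*Step 1: common lists of logs.* Each honest robot builds a *log* by appending one symbol in each of $J$ steps. The alphabet of each step has at most $D+1$ symbols. The robots keep a list of logs, initially containing only the empty log.

In each step, every extension of a listed log by a symbol is assigned, in a fixed order, to one of that step's $D(D+1)$ cheap slots. All these slots are polled, and each honest robot sponsors only its own extended log. The extensions answered yes form the new list. Answers on unassigned slots are ignored.

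By induction, the honest robots hold the same list, and it contains all their logs. Every other log on it costs the insiders more than $(1-\eta)\eta B/(2J)\ge\eta B/(4J)$ readings on its own pixels. So the list never has more than $D$ members.

The steps form epochs $0,1,\dots,\alpha$. Let $\mathcal L_e$ be the list after epoch $e$.

- In epoch 0, a robot appends its name and then its $\ell$ input bits.
- Epoch $e+1$ begins with one round in which each robot announces to its neighbors which member of $\mathcal L_e$ is its log. There follows one step for each $i\in\mathcal V$, with alphabet $\mathcal L_e\cup\{\bot\}$. In that step, a robot appends the log announced by $i$ if $i$ is a neighbor that announced a member of $\mathcal L_e$. Otherwise it appends $\bot$.

*Step 2: payment.* Assign an expensive slot to each member of $\mathcal L_\alpha$ and poll it, each honest robot sponsoring its own log. Let $\mathcal L^*$ be the set of logs answered yes. It is common to the honest robots and contains their $|H|$ logs. Every other member costs the insiders more than $(1-\eta)(1-3\eta)B\ge(1-\epsilon)B$ readings. Since $A\le(1-\epsilon)\alpha B$,

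$$|\mathcal L^*|\le|H|+\alpha-1.$$

*Step 3: an epoch without forks.* Let $W_e$ be the set of prefixes, up to the end of epoch $e$, of the members of $\mathcal L^*$. Then

$$|H|\le|W_0|\le|W_1|\le\dots\le|W_\alpha|\le|H|+\alpha-1.$$

These $\alpha+1$ numbers take at most $\alpha$ values. Let $e$ be the least index with $|W_e|=|W_{e+1}|$. Every $w\in W_e$ then has exactly one extension $w^+\in W_{e+1}$.

Make $W_e$ a scenario as follows. The name and input of $w$ are its symbols from epoch 0. The source $\pi(w,i)$ is the symbol that $w^+$ appended for $i$ in epoch $e+1$, provided that this symbol is a member of $W_e$ named $i$. Otherwise the source is $\bot$. All honest robots construct the same scenario.

The honest logs at epoch $e$ form a cast with the true names and inputs. Indeed, an honest neighbor announces its own log, and that log belongs to $W_e$. Under local broadcast, all honest neighbors of any robot hear the same announcement, so they have the same source for it. This cast has at most $\alpha-1$ phantoms.

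*Step 4: outputs.* Since $\alpha-1<a^\star$, some assignment of outputs is allowed on every $(\alpha-1)$-cast of $W_e$. Each robot computes the first such assignment in a fixed order, and outputs the value assigned to its own log at epoch $e$. The honest output vector is allowed.

The protocol uses $N_0:=P(R+1)n_0$ pixels and $PR+\alpha$ rounds. These numbers are polynomially bounded and do not depend on $s$ or $B$. The required $B$ is polynomially bounded as stated, and the failure probability is at most $\delta/2$.

*The uniform field.* Run the same protocol with $s:=\delta V/(2N_0)$. The bound above holds for every choice of means, and hence for independent uniform means on $[0,V]$. By Lemma 3(4), the resulting field on the $N_0$ pixels used is within total variation distance $N_0s/V=\delta/2$ of the uniform field. The other pixels are independent of these, so the insiders could simulate them. The failure probability is thus at most $\delta$. Since $\sigma/s=2N_0\nu/\delta$, the required $B$ remains polynomial. ∎

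### Proof of Theorem 1(ii)

Fix a protocol and an $a^\star$-obstruction $W$. Run all copies of $W$ on one field. Copy $w$ executes the program of $\lambda(w)$ with its own input, coins and sensor noise. As its message from neighbor $i$, it receives what $\pi(w,i)$ sends to $\lambda(w)$, or nothing if that source is $\bot$.

In every outcome, the outputs are disallowed on some $a^\star$-cast. In particular such a cast exists, so $|W|\le K+a^\star$. Some $a^\star$-cast $C$ therefore fails with probability at least $2^{-(K+a^\star)}$.

Now let $\lambda(C)$ be the real honest set, with the inputs of $C$. The insiders run the phantoms of $C$, which takes at most $a^\star B\le A$ readings. A phantom whose source lies in $C$ is given the overheard message. To the honest robot playing $w$, insider $i$ sends the message of the phantom $\pi(w,i)$, or nothing if the source is $\bot$. Under local broadcast this is permitted by condition 3 of Definition 2. Messages between honest robots match those of the scenario by condition 2.

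The honest outputs thus have the same law as the outputs of $C$. ∎

### Proof of Theorem 2

Put $h:=K-f\ge2$. Connectivity $f+1$ gives Assumption 1.

*An obstruction yields a split.* Let $W$ be an $a$-obstruction. Join two $a$-casts when they share a copy. Some connected component contains both a cast with all inputs 0 and a cast with all inputs 1. Otherwise we could assign 0 throughout each component containing an all-0 cast, and 1 elsewhere, and this would be allowed on every $a$-cast.

Follow a path from an all-0 cast $C_0$ to an all-1 cast. These two casts are disjoint. Let $C_2$ be the first cast on the path that is disjoint from $C_0$, and let $C_1$ be its predecessor. Then $C_1$ meets both $C_0$ and $C_2$. Define

$$X:=\lambda(C_1\cap C_0),\quad Y:=\lambda(C_1\cap C_2),\quad Z:=\lambda\big(C_1\setminus(C_0\cup C_2)\big),\quad F:=\mathcal V\setminus\lambda(C_1).$$

Let $F_k:=\mathcal V\setminus\lambda(C_k)$ for $k=0,2$. Each of $F,F_0,F_2$ has at most $f$ vertices. By Lemma 4,

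$$\partial X\setminus F\subseteq F_0\setminus F,\qquad\partial Y\setminus F\subseteq F_2\setminus F,$$

which gives (1).

Under local broadcast, take $i\in\partial X\cap\partial Y\cap F$. The members of $C_1$ adjacent to $i$ have one common source for it. If $i$ lay outside $F_0\cup F_2$, this source would belong to both $C_0$ and $C_2$, which is impossible. Hence $\partial X\cap\partial Y\cap F\subseteq(F_0\cap F)\cup(F_2\cap F)$. The left side of (2) is therefore at most $|F_0|+|F_2|\le2f$.

So $(X,Y,Z,F)$ is a split, and

$$a\ge|W\setminus C_0|\ge|C_2|+|Z|\ge h+z_f.$$

*A split yields an obstruction.* Take a split with $|Z|=z_f$. We may assume $|F|=f$. Indeed, if $|F|<f$, at least three vertices lie outside $F$, so some vertex $i$ can be moved into $F$ without emptying $X$ or $Y$. The sets $Z$, $\partial X\setminus F$ and $\partial Y\setminus F$ gain nothing. The set $\partial X\cap\partial Y\cap F$ can gain only $i$, and in that case $i$ has left $\partial X\setminus F$ or $\partial Y\setminus F$. Thus (1) and (2) are preserved.

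Enlarge $\partial X\setminus F$ to a set $F_0$ of size $f$ by adding vertices of $F$. Enlarge $\partial Y\setminus F$ to $F_2$ in the same way. Under local broadcast, (2) lets us do this so that

$$\partial X\cap\partial Y\cap F\subseteq F_0\cup F_2.\tag{3}$$

Note that $F_0$ avoids $X$ and $F_2$ avoids $Y$.

Let $W$ consist of three disjoint parts: a copy $C_0$ of $\mathcal V\setminus F_0$ with inputs 0, a copy $C_2$ of $\mathcal V\setminus F_2$ with inputs 1, and a copy of $Z$ with inputs 0. Let $C_1$ consist of the copies of $X$ in $C_0$, the copies of $Y$ in $C_2$, and the third part. We choose sources that make all three sets casts.

*Point-to-point links.* If some $C_k$ contains $w$ and a copy named $i$, let $\pi(w,i)$ be that copy. Otherwise let it be $\bot$. This is unambiguous. If $w\in C_0\cap C_1$ and a neighbor $i$ has copies in both sets, then $i\notin F_0\cup F$. Hence $i\in X$, and the two copies coincide. The case $w\in C_1\cap C_2$ is symmetric.

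*Local broadcast.* Define $\pi_1(i)$ to be

- the copy of $i$ in $C_1$, if $i\notin F$;
- the copy in $C_0$, if $i\in(F\cap\partial X)\setminus F_0$;
- the copy in $C_2$, if $i\in(F\cap\partial Y)\setminus F_2$;
- $\bot$ otherwise.

The middle two cases are disjoint by (3). For $k=0,2$, let $\pi_k(i)$ be the copy of $i$ in $C_k$ if $i\notin F_k$, and $\pi_1(i)$ otherwise. Members of $C_k$ use the sources $\pi_k$.

This is unambiguous because $\pi_0=\pi_1$ on $X\cup\partial X$. Equality is immediate on $X$ and on $F_0$, and every other vertex of $\partial X$ falls under the second case. Likewise $\pi_2=\pi_1$ on $Y\cup\partial Y$.

In both models $|W|=2h+z_f$, and each $C_k$ has $h$ members and thus $h+z_f$ phantoms. Agreement requires output 0 on $C_0$, output 1 on $C_2$, and a constant output on $C_1$, which meets both. So $W$ is an $(h+z_f)$-obstruction. Every assignment fails on one of these three casts, so the proof of Theorem 1(ii) gives failure probability at least $1/3$. ∎

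### Proof of Corollary 1

*First row.* For point-to-point links with $K\le3f$, take $|F|=f$ and divide the other vertices into nonempty sets $X,Y$ of size at most $f$.

For the degree conditions, let $X$ be a single vertex of minimum degree, let $F$ be $f$ of its neighbors, and let $Y$ be the rest. Then (1) holds if $d_{\min}\le2f$. The left side of (2) is at most $(d_{\min}-f)+1+f$, so (2) holds if $d_{\min}\le2f-1$.

*Second row.* Complete graphs are covered by the first row. Otherwise take a minimum vertex cut, put $f$ of its vertices in $F$ and the rest in $Z$, and let $X,Y$ be its two sides. Then (1) holds if $\kappa\le2f$, and (2) holds if $2(\kappa-f)+f\le2f$.

*Third row.* A deterministic protocol with no readings solves agreement over point-to-point links if $K\ge3f+1$ and $\kappa\ge2f+1$ [4]. One does so under local broadcast if $d_{\min}\ge2f$ and $\kappa\ge\lfloor3f/2\rfloor+1$ [6, Theorem 5.1]. These conditions cover all remaining graphs, and Theorem 2 then forces $z_f=\infty$.

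*The two cliques.* Suppose a shared vertex lay in $X$. Then $Y\subseteq\partial X\setminus F$, so $|Y|\le f$ and $|Y\cup\partial Y|\le3f$. This is impossible, since $Y\cup\partial Y$ contains a whole clique. By symmetry, all $\kappa$ shared vertices lie in $F\cup Z$, so $|Z|\ge\kappa-f$. ∎

### Proof of Corollary 2

If $K\ge2f+1$ and $\kappa\ge f+1$, then $a^\star\ge f+1$. Apply Theorem 1(i) with $\alpha=f+1$ and $\epsilon=1/(f+1)$.

If $\kappa\ge f+1$ and $K\le2f$, then $d_{\min}\le2f-1$. So $a^\star=K-f\le f$, and Theorem 2 gives failure probability at least $1/3$.

If $\kappa\le f$, let silent insiders occupy a vertex cut. The law of the outputs on either side does not depend on the inputs of the other side. Consider the inputs all 0, all 1, and 0 on one side with 1 on the other. The three failure probabilities sum to at least 1. ∎

### Proof of Corollary 3

A scenario is an $a$-obstruction exactly when some copy lies in two $a$-casts $C,C'$ that contain copies of $o$ with different inputs. Given such casts, put $X:=\lambda(C\cap C')$. Then $X\ne\emptyset$ and $o\notin X$. By Lemma 4, $o\notin\partial X$ and $|\partial X|\le2f$. Also $a\ge|C'\setminus C|\ge K-f-|X|$.

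Conversely, take $X$ as in the statement. Since $\partial X$ separates $X$ from $o$, we have $f<|\partial X|\le2f$. Write $\partial X=F\cup F'$ with $|F|=|F'|=f$. Take copies $C$ of $\mathcal V\setminus F$ and $C'$ of $\mathcal V\setminus F'$, identify them on $X$, and give the two copies of $o$ different inputs.

As its source for $i$, a member of $C$ uses the copy in $C$ if there is one, otherwise the copy in $C'$, and otherwise $\bot$. Members of $C'$ do the same with the roles exchanged. The two rules agree on $X\cup\partial X$, where each name has at most one copy. So both sets are casts in either link model, each with $K-f-|X|$ phantoms. This proves the formula.

Every admissible $X$ avoids $o$ and its neighbors. Hence $a^\star\ge f+1$ if $o$ has at least $2f$ neighbors, and $a^\star=\infty$ if $o$ is adjacent to every other robot. In the remaining case, the set of all other robots not adjacent to $o$ is admissible and gives $a^\star\le f$. Theorem 1 completes the proof. ∎

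### Proof of Theorem 3

Apply Lemma 2 with $\alpha=K$, $P=KT$, and $\epsilon/2$ in place of $\epsilon$. Let $M$ be the least power of two with $M\ge T/\epsilon$. Require $S\ge\max\{L,M\}\,n_0$, and $PRn_0$ pixels outside the sectors for the rungs. These requirements are polynomial as stated.

In each sector, form $n:=\lfloor S/M\rfloor$ groups of $M$ pixels. For $k=1,\dots,M$, let slot $(j,k)$ use the groups of sector $j$, depth $\rho$, and row $k$ of the orthonormal $M\times M$ Hadamard matrix on every group. We have $n\ge n_0\ge2/\epsilon$ and $\rho\ge\rho_0$. Hence $B\ge Ln_0\rho_0$, and the price of each slot satisfies

$$B\ge c\ge\frac n{n+1}B\ge(1-\epsilon/2)B.$$

At the start, robot $j$ may publish its averages on the ungrouped pixels and its witnesses for all slots $(j,k)$ with $k>T$. This withholds a fraction at most $T/M\le\epsilon$ of the orthonormal coordinates of its sector map. Lemma 1 allows these releases: the witnesses belong to orthogonal slots, and the ungrouped pixels lie outside all slots.

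In agreement $k\le T$, the team polls the slots $(j,k)$ for all $j\in\mathcal V$. An honest robot $j$ sponsors $(j,k)$ if its input is 1, signing from its survey readings, and sponsors nothing else. Each robot outputs 1 exactly when at least $h$ of these polls answer yes.

On the event of Lemma 2, the honest outputs coincide. If all honest inputs are 1, at least $h$ polls answer yes, so the output is 1. If all honest inputs are 0, an output of 1 would require insider readings in $h$ disjoint sectors totaling more than

$$h(1-\epsilon/2)^2B\ge(1-\epsilon)hB\ge A,$$

which is impossible. All $T$ agreements are therefore correct. The only further readings are for rungs and re-checks, and by Lemma 2 they number at most $\epsilon B$ per robot. ∎
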